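# COUNTS AS CONSTRAINTS: HOW HARD IT IS TO READ BPE BOUNDARIES FROM TOKEN COUNTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Token counts sometimes fail to determine the boundaries of a BPE tokenizer. We ask whether the boundaries they do determine can be computed efficiently. We show that count-equivalence classes are universal: every 3-CNF formula has an explicit count function whose BPE segmentation functions are in bijection with the satisfying assignments. Tokens of at most three letters suffice over a growing alphabet, and tokens of logarithmic length suffice over a three-letter alphabet. Consequently, it is coNP-complete to decide whether a tokenizer's counts determine a given boundary, or its whole segmentation function. If injective one-way functions exist, one can publish an exact counter that determines every boundary, while no efficient algorithm predicts a designated boundary noticeably better than a coin. Token length three is the exact threshold. When every merge joins two letters, strings of length at most four determine the count function, and boundary certificates can be computed in polynomial time from any transcript of queries of length at most five. Transcripts with queries of length six are again coNP-complete.

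## 1 INTRODUCTION

A service can hide its tokenizer and still report token counts. Count information has been used to extract vocabularies (Debenedetti et al., 2024) and to build offline counters (Land, 2026). Anonymous (2026) showed that counts need not reveal boundaries: the two orders of the merges $ab$ and $bc$ agree on every count but segment $abc$ differently. That paper attributes the failure to missing information, as opposed to difficult search. Its TOKENPROBE procedure certifies a boundary when all consistent merge orders agree on it, which it checks by enumeration.

This leaves a question about the favorable case. When the counts do contain the answer, can it be extracted? To remove every observational obstacle, suppose that we know the unordered merges and have a short formula for the count of every string.

Extraction is still hard, and four merges show why. With the tokens $ab$, $abc$, $cd$ and $bcd$, the string $abcd$ can become $(a,bcd)$, $(ab,cd)$ or $(abc,d)$. All three have count two. A count taken in a suitable context excludes the middle outcome without separating the other two. Counts can therefore impose a disjunction: either $bcd$ is merged before $ab$, or $abc$ is merged before $cd$. Since all merges share one priority order, such choices constrain one another. We arrange these constraints to express any Boolean formula while no count depends on the choices made.

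We prove three results. First, count classes encode the solution sets of arbitrary 3-CNF formulas exactly (Section 4). Second, certification is coNP-complete, and recovery can be cryptographically hard even when the answer is unique (Section 5). Third, merges of two letters admit polynomial-time certificates (Section 6). Table 1 shows that the TOKENPROBE experiments, which use two-letter tokens and queries of length at most five, lie at the edge of tractability: raising either parameter by one makes certification hard.

Table 1: Complexity of certifying a boundary. The merges are known, and the alphabet is part of the input.

| Available counts | Token length $\le2$ | Token length $\le3$ |
|---|---|---|
| Transcript, query length $\le5$ | polynomial | coNP-complete |
| Transcript, query length $\le6$ | coNP-complete | coNP-complete |
| Entire count function | polynomial | coNP-complete |

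## 2 RELATED WORK

**Tokenizer structure and equivalence.** The closest work is Anonymous (2026), from which we take count equivalence and certification by agreement. BPE encodings are characterized by their adjacent token pairs (Berglund & van der Merwe, 2023; Vieira et al., 2025). Equality of two given segmentation functions is decidable in polynomial time (Berglund et al., 2024; Nidhögg, 2026). Those tests compare two lists, whereas certification quantifies over all lists with given counts. We know of no earlier complexity result for that problem.

**Hardness and ordering constraints.** Choosing a tokenizer to optimize compression is NP-hard (Kozma & Voderholzer, 2024; Whittington et al., 2024), even over small alphabets (Kastreva et al., 2025; Ion et al., 2026). There one selects tokens or merges under a budget. In our instances the counts reveal every token and every merge, and only the order is unknown.

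Our reduction borrows the use of either-or precedence constraints from polygraph acyclicity (Papadimitriou, 1979). It passes through a variant of acyclic digraph coloring (Bokal et al., 2004). The new step is to realize these constraints by counts that are the same for all solutions. Our positive result uses the greedy test for AND/OR precedence constraints (Möhring et al., 2004). Gaps between information and computation are classical in learning theory (Kearns & Valiant, 1994).

## 3 TOKENIZER MODEL AND CERTIFICATION PROBLEMS

A tokenizer $h$ over an alphabet $\Sigma$ is an ordered list of merges $(u,v)$, with all strings written out. We use the encoder of Anonymous (2026). It starts from single letters, applies the highest-priority available merge to its occurrences from left to right, and repeats. Write $S_h(x)$ for the final segmentation and $C_h(x)$ for its number of pieces. The *width* of $h$ is the largest $|uv|$ in its list. The counts determine the set

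$$V_h=\{t:\ |t|\ge2,\ C_h(t)=1\}.$$

Let $N_w(x)$ be the number of occurrences of $w$ in $x$. A *pattern formula* is an expression $|x|+\sum_j\pm N_{w_j}(x)$ with finitely many terms.

**Definition 1 (Certification problems).** *The count class of $h$ consists of all BPE tokenizers $g$ with $C_g=C_h$ on $\Sigma^*$.*

- *Boundary certification: given $h$, a string $x$ and an offset, do all members of the class agree on whether that offset is a boundary?*
- *Identifiability: given $h$, do all members have the same segmentation function?*
- *Transcript certification: given a set $M$ of merges, a finite list of strings with their counts, a string $x$ and an offset, do all consistent orders of $M$ agree on that offset?*

Call $h$ *normal* if its merges produce the words of $V_h$, once each, and every operand is a letter or the product of an earlier merge.

**Lemma 2 (Normal form; proof in Section A.1).** *Deleting and reordering merges turns any tokenizer, in polynomial time, into a normal one with the same segmentation function. A normal tokenizer makes one pass per merge, in list order.*

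In a normal list we name each merge by its product and write $s\prec t$ if $s$ comes first. A *site* is an occurrence in the input of a word of $V_h$. Sites are ordered by $\prec$, with ties broken from left to right. A site *fires* if it becomes a token at some stage. Two sites *cross* if they overlap and neither contains the other. The pieces of $S_h(x)$ are the maximal fired sites and the uncovered letters, and $C_h(x)$ is $|x|$ minus the number of fired sites.

**Lemma 3 (Firing rule; proof in Section A.2).** *Under a normal list, a site fires if and only if its non-letter operands fire and no earlier site crossing it fires.*

## 4 UNIVERSALITY: ONE COUNT FUNCTION, ANY SOLUTION SET

**Theorem 4 (Count classes encode satisfiability).** *From a 3-CNF formula $\varphi$ one can compute in polynomial time a set $M$ of $O(|\varphi|)$ merges of width three, a pattern formula $F$, and a four-letter string $x_z$ for each variable $z$, with these properties.*

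1. *The segmentation functions of all BPE tokenizers with count function $F$ are in bijection with the satisfying assignments of $\varphi$. The pieces of $x_z$ have lengths $(3,1)$ if $z$ is true and $(1,3)$ if $z$ is false.*
2. *From a satisfying assignment one can compute in polynomial time a normal order of $M$ with the corresponding segmentation function.*
3. *There are $O(|\varphi|)$ explicit strings of length five such that an order of $M$ has count function $F$ exactly when each of them has count three.*

The first property places no restriction on the competing tokenizers' merges.

**The merges.** Let $G_0,G_1$ be loopless digraphs on a common vertex set, such that every vertex has an outgoing arc in each. A coloring $\chi$ by $\{0,1\}$ is *valid* if, for each $i$, no directed cycle of $G_i$ has all its vertices colored $i$.

Take letters $L,R$, and letters $a_v,b_v,c_v,d_v,p_v,q_v$ for each vertex $v$. We usually omit subscripts. Neighboring subscripted letters in a displayed pattern then belong to the same vertex, with two exceptions:

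- $pb$ means $p_ub_v$ for an arc $u\to v$ of $G_0$;
- $cq$ means $c_vq_u$ for an arc $u\to v$ of $G_1$.

For such a pattern $w$, the count $N_w$ sums over all its instances. Let $M$ consist of all instances of

$$\begin{gathered}(a,b),\ (ab,c),\ (ab,p),\ (p,b),\ (L,ab),\ (L,b),\ (L,p),\\ (c,d),\ (b,cd),\ (q,cd),\ (c,q),\ (cd,R),\ (c,R),\ (q,R).\end{gathered}\tag{1}$$

The *mirror* reverses strings and exchanges $a\leftrightarrow d$, $b\leftrightarrow c$, $p\leftrightarrow q$, $L\leftrightarrow R$, the two graphs, and the two colors. It exchanges the rows of (1). No product overlaps itself, so tie-breaking is irrelevant and every argument below can be mirrored.

Let $V$ be the set of products. Each three-letter word of $V$ contains exactly one two-letter word of $V$. This has two consequences. Every order $h$ of $M$ has $V_h=V$. Conversely, every normal tokenizer with $V_h=V$ is an order of $M$.

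Matching proper suffixes with proper prefixes lists all crossings. With the left site written first, they are

$$\{ab,Lab,abc\}\times\{bcd\},\qquad\{abc\}\times\{cd,cdR\},\tag{2}$$

together with

$$\{abp,Lp\}\times\{pb\},\qquad\{pb,Lb\}\times\{bcd\},\qquad\{bcd,qcd\}\times\{cdR\}\tag{3}$$

and the mirrors of (3).

**The count function.** A *block* is an occurrence of $abcd$, extended by an immediately preceding $L$ and an immediately following $R$ when present. Within words of $V$, only $L$ precedes $a$ and nothing precedes $L$. The mirror statement holds for $d$ and $R$. Hence every site lies inside a block or is disjoint from all blocks. The crossings in (2) occur only inside blocks.

For any coloring $\chi$, valid or not, we *select* sites as follows. In a block of vertex $v$, select $cd$ and $bcd$ if $\chi(v)=0$, and select $ab$ and $abc$ if $\chi(v)=1$. Outside blocks, apply Table 2 and its mirror from top to bottom.

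Table 2: Selection outside blocks. The mirror covers the other seven types of site.

| Site | Selected unless it crosses a selected | Tally |
|---|---|---|
| $ab$ | (always selected) | $N_{ab}$ |
| $abp$ | (always selected) | $N_{abp}$ |
| $pb$ | $abp$ | $N_{pb}-N_{abpb}$ |
| $Lp$ | $pb$ | $N_{Lp}-N_{Lpb}$ |
| $bcd$ | $pb$ | $N_{bcd}-N_{pbcd}+N_{abpbcd}$ |
| $Lb$ | $bcd$ | $N_{Lb}-N_{Lbcd}$ |
| $cdR$ | $qcd$ or $bcd$ | $N_{cdR}-N_{qcdR}-N_{bcdR}+N_{pbcdR}-N_{abpbcdR}$ |

Let $\Phi$ be the sum of the last column and $\Phi^*$ its mirror. Define

$$F(x)=|x|-\Phi(x)-\Phi^*(x)+2N_{abcd}(x).\tag{4}$$

**Lemma 5 (Counts do not depend on the coloring).** *For every $\chi$, the maximal selected sites and the uncovered letters form a segmentation $S_\chi(x)$ with $F(x)$ pieces. For $|t|\ge2$, we have $F(t)=1$ exactly when $t\in V$.*

*Proof.* The table and its mirror resolve every crossing outside blocks, and the two sites selected in a block are nested. Thus no two selected sites cross. Each selected three-letter site also has its two-letter operand selected. The number of pieces is therefore $|x|$ minus the number of selected sites.

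Outside blocks, each tally gives a site weight one if it is selected and zero otherwise. For the rows $Lp$ and $Lb$, this uses the fact that a site $pb$ or $bcd$ preceded by $L$ is always selected. Inside a block, the tallies give weight one to $ab,abc,cd,bcd$ and weight zero to $Lab,cdR$. The total is four where two sites are selected, which the last term of (4) corrects.

Finally, every piece is a letter or a word of $V$, and each word of $V$ is selected on its own string. □

**The probes.** The *probes* are all instances of

$$Labpb,\qquad Lpbcd,\qquad LbcdR,\tag{5}$$

their mirrors, and all instances of $Labcd$. They will enforce the priorities

$$abp\prec pb\prec bcd,\quad abp\prec Lab,\quad pb\prec Lp,\quad bcd\prec Lb,\quad bcd\prec cdR\tag{6}$$

and their mirrors. A normal order *gives a vertex color $0$* if $bcd\prec ab$ at that vertex, and *color $1$* if $abc\prec cd$. It cannot give both, because $ab\prec abc$ and $cd\prec bcd$.

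**Lemma 6 (Short probes fix all counts).** *For a normal order $h$ of $M$, the following are equivalent:*

1. *$C_h=F$;*
2. *every probe has count three;*
3. *all instances of (6) and their mirrors hold, and $h$ gives every vertex a color.*

*In that case $S_h=S_\chi$, where $\chi$ is the coloring given by $h$.*

*Proof.* $(1)\Rightarrow(2)$. Each probe has five letters and exactly two selected sites.

$(2)\Rightarrow(3)$. Each string in (5) has four sites. One is $ab$ or $cd$, which crosses nothing and fires. The other three form a chain in which only consecutive sites cross:

$$(Lab,\ abp,\ pb),\qquad(Lp,\ pb,\ bcd),\qquad(Lb,\ bcd,\ cdR).$$

If the middle site is the earliest of the three, it fires and blocks both others, giving count three. Otherwise both outer sites fire, giving count two. Count three thus forces (6), and the mirrored probes force its mirror. The relation $abp\prec Lab$ is obtained at every vertex because every vertex has an outgoing arc.

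Suppose that some vertex has no color, so that $ab\prec bcd$ and $cd\prec abc$. On $Labcd$, both $ab$ and $cd$ fire, blocking $bcd$ and $abc$. Then $Lab$ fires and the count is two, a contradiction.

$(3)\Rightarrow(1)$. In a block of color $1$ we have $ab\prec abc\prec cd\prec bcd$, $cd\prec cdR$ and $abc\prec Lab$. The two earliest sites are $ab$ and $abc$. They fire, and $abc$ crosses every remaining site of the block. Color $0$ is the mirror case.

Outside blocks, the operands $ab$ and $cd$ cross nothing and always fire. By (3), (6) and their mirrors, the middle column of Table 2 lists exactly the earlier sites that can cross a given site. Lemma 3 and induction on the site order show that the fired sites are the selected sites. Hence $S_h=S_\chi$, and Lemma 5 gives $C_h=F$. □

**Lemma 7 (Realizable colorings).** *A coloring arises from an order satisfying Lemma 6 if and only if it is valid. Given a valid coloring, such an order is computable in polynomial time.*

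*Proof.* If $u\to v$ is an arc of $G_0$ and $v$ has color $0$, then

$$a_ub_u\prec a_ub_up_u\prec p_ub_v\prec b_vc_vd_v\prec a_vb_v.$$

Thus $G_0$ has no cycle of color $0$. The mirror argument applies to $G_1$.

Conversely, let $\chi$ be valid. Let $A_v$ be the list consisting of $a_vb_v$, then $a_vb_vp_v$, then all $p_vb_w\in V$. Let $D_v$ be its mirror: $c_vd_v$, then $q_vc_vd_v$, then all $c_wq_v\in V$. Order the merges in five stages.

1. List $A_v$ for every $v$ of color $1$, and $D_v$ for every $v$ of color $0$.
2. Take the vertices of color $0$ in a topological order of the subgraph they induce in $G_0$. For each, list $b_vc_vd_v$ and then $A_v$.
3. Take the vertices of color $1$ in a topological order of the subgraph they induce in $G_1$. For each, list $a_vb_vc_v$ and then $D_v$.
4. List the remaining instances of $abc$ and $bcd$.
5. List all words containing $L$ or $R$.

Operands precede their products, and every vertex receives its prescribed color. The only relation in (6) that needs checking is $p_ub_v\prec b_vc_vd_v$. If $\chi(u)=1$, its left side is in stage 1. If $\chi(v)=1$, its right side is in stage 4. Otherwise $u$ precedes $v$ in stage 2. The mirrored relation is checked in the same way. □

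*Proof of Theorem 4.* Repeat literals if necessary so that every clause has three occurrences. Create a vertex for each literal and a vertex for each occurrence. To *oppose* two vertices, join them in both directions in both graphs. Oppose each variable $z$ to $\neg z$, and oppose each occurrence of a literal $\ell$ to the vertex $\neg\ell$. Finally, place a directed triangle of $G_0$ on the occurrences of each clause.

A valid coloring gives opposed vertices different colors. Colorings with this property correspond bijectively to assignments, with each vertex colored by its truth value. Under such a coloring, a monochromatic cycle cannot use an opposing arc, so it must be a clause triangle. The coloring is therefore valid exactly when every clause has a true literal.

Let $g$ be any tokenizer with $C_g=F$. Lemma 5 gives $V_g=V$, so its normal form is an order of $M$. By Lemmas 6 and 7, $S_g=S_\chi$ for a valid $\chi$, and every valid $\chi$ occurs. Put $x_z=a_zb_zc_zd_z$. Its segmentation reveals $\chi(z)$, so distinct assignments give distinct segmentation functions. This proves the first two properties. The third follows by applying Lemma 6 to the normal form of an order of $M$. □

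**Corollary 8 (Fixed alphabets; proof in Section A.3).** *The first two properties of Theorem 4 hold over every fixed alphabet with at least three letters, with $O(|\varphi|)$ merges of width $O(\log|\varphi|)$. Each letter of $x_z$ is replaced by a codeword, and piece lengths are measured in codewords.*

## 5 HARDNESS OF CERTIFICATION AND RECOVERY

We use the standard linear-size translation of a Boolean circuit into a 3-CNF formula with one additional variable per gate. Every accepted input extends to exactly one satisfying assignment, and there are no others.

**Theorem 9 (Complexity of certification).** *The following hold at width three, and also at unrestricted width over every fixed alphabet with at least three letters.*

1. *Boundary certification and identifiability are coNP-complete.*
2. *Counting the segmentation functions in the count class of a given $m$-merge tokenizer is #P-hard. It is NP-hard to distinguish one function from $2^{\Omega(m)}$ functions.*
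3. *Given $M$ and a pattern formula $F$, deciding whether some order of $M$ has count function $F$ is NP-complete.*

*At width three, transcript certification is coNP-complete for queries of length five.*

*Proof.* Section A.4 proves membership in NP and coNP. Hardness in the third statement follows directly from Theorem 4.

For the others, take a 3-CNF formula $\psi(z_1,\dots,z_n)$ and let $\varphi$ be the translation of

$$(\neg z_0\wedge\neg z_1\wedge\dots\wedge\neg z_n)\ \vee\ (z_0\wedge\psi).\tag{7}$$

It has one known solution with $z_0$ false, and one solution with $z_0$ true for each solution of $\psi$. Build $h$ from the known solution using Theorem 4. Its count class has exactly $1+\#\psi$ segmentation functions, where $\#\psi$ is the number of solutions of $\psi$. The tokenizer is identifiable exactly when $\psi$ is unsatisfiable, and the same condition decides whether the boundary it places in $x_{z_0}$ is certified. Padding $\psi$ with $|\psi|$ unused variables gives the exponential gap.

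For transcripts, use the probes, each with answer three. For fixed alphabets, use Corollary 8. □

One might still hope that recovery is easy whenever the tokenizer is identifiable. Because Theorem 4 gives a bijection, it also rules this out under standard assumptions.

**Corollary 10 (Determined but unrecoverable boundaries).** *The following hold in both settings of Theorem 9.*

1. *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm computes $S_h(x)$ from $x$, the unordered merges and a pattern formula for $C_h$, even when $h$ is promised to be identifiable.*
2. *If injective one-way functions exist, there is a polynomial-time sampler that, on input $1^k$, outputs an identifiable $h$, its unordered merges $M$, a pattern formula $F=C_h$, and a string $x$ with the following property. Every probabilistic polynomial-time algorithm given $(1^k,M,F,x)$ outputs $S_h(x)$ with probability at most $1/2+\operatorname{negl}(k)$.*

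*Proof.* An algorithm as in the first statement, run on each $x_z$, would find the solution of every uniquely satisfiable 3-CNF formula. This implies $\mathrm{NP}=\mathrm{RP}$ (Valiant & Vazirani, 1986).

For the second statement, Goldreich & Levin (1989) give an injective polynomial-time function $f$ and a polynomial-time predicate $B$ such that $B(r)$ cannot be efficiently predicted from $f(r)$ with non-negligible advantage, for uniform $r$. Sample $r$ and put $y=f(r)$. Translate the condition

$$f(r')=y\quad\text{and}\quad z_0=B(r'),\qquad |r'|=|r|,$$

into a formula $\varphi_y$. It has exactly one solution, which the sampler knows. The sampler builds the corresponding tokenizer $h$, which is identifiable, and sets $x=x_{z_0}$. The triple $(M,F,x)$ is computable from $1^k$ and $y$ alone, while $S_h(x)$ reveals $B(r)$. □

Count queries cannot help such an algorithm, since it can answer them from $F$. Corollary 4 of Anonymous (2026) forces error $1/2$ on inputs where two count-equivalent tokenizers disagree. Here efficient algorithms incur essentially that error although no such input exists.

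## 6 TWO-LETTER MERGES: CERTIFICATES WITHOUT ENUMERATION

At width two, each site spans one offset, and two sites cross exactly when their offsets are consecutive. The sites of a string thus form disjoint paths. By Lemma 3, the fired sites form a maximal independent set in each path. Call a site a *peak* if it has two neighbors and is earlier than both.

**Theorem 11 (Width two is tractable).** *Two tokenizers of width two have the same count function if and only if their counts agree on all strings of length at most four. At this width, boundary certification, identifiability, and transcript certification for queries of length at most five are decidable in polynomial time.*

*Proof.* Counts of two-letter strings determine the merges. In a path of three sites, one site fires if the middle is a peak, and two fire otherwise. Being a peak depends only on the four letters involved. Counts of four-letter strings therefore locate the peaks in every string.

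Every peak fires and its neighbors do not. Delete all peaks and their neighbors. In a remaining path of $r$ sites, the earliest site is an endpoint, since it is not a peak. It fires, and its neighbor, if any, does not. Deleting these and repeating shows that exactly $\lceil r/2\rceil$ sites fire. The peaks thus determine the count, which proves the first claim.

Now consider a query of length at most five. Paths of one, two and four sites always have one, one and two fired sites, respectively. The query contains at most one path of three sites. Its answer is therefore impossible, uninformative, or a statement of whether one site is a peak.

For consecutive sites with merges $e,f,g$, the middle is a peak exactly when $f\prec e$ and $f\preceq g$. Apart from trivial cases with equal merges, this condition and its negation are conjunctions of requirements of the form

$$\text{merge } t \text{ is preceded by at least one member of a set } A.\tag{8}$$

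Such a system is solved greedily: repeatedly append any unplaced merge whose requirements are met by the merges already placed. If a solution exists, its first unplaced merge is always eligible, so the procedure cannot get stuck.

An offset is a boundary unless a site $I$ spans it and fires. Starting from $I$, walk left along its path for as long as the next site is earlier than the current one. Let $\lambda$ be the number of steps, and define $\rho$ likewise on the right. If $\lambda\ge1$, the last site reached has no earlier neighbor and fires, and firing alternates from there to the neighbor of $I$. Hence $I$ fires exactly when $\lambda$ and $\rho$ are both even.

Prescribing $(\lambda,\rho)$ adds only comparisons between merges, which are trivial or of the form (8). Testing the $O(|x|^2)$ pairs decides whether $I$ can fire and whether it can fail to fire. This solves transcript certification.

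For boundary certification, every member of the count class has a normal form that orders the same merges. By the first claim, it suffices to use the transcript of all strings of length at most four. For identifiability, certify every three-letter string. Their segmentations give the relative order of all crossing sites, and hence the whole segmentation function. □

Anonymous (2026) finds ten count classes among the orders of $\{ab,bc,ca,aa\}$ on strings of length at most five. That paper checks them through length eight and leaves equivalence on all strings unproved. Theorem 11 shows that they are exactly the classes on $\Sigma^*$.

The bound of five on query length is also sharp.

**Proposition 12 (Queries of length six; proof in Section A.5).** *At width two, transcript certification is coNP-complete for queries of length at most six.*

## 7 DISCUSSION AND CONCLUSION

An exact token counter can determine a segmentation without making it accessible. With two-letter tokens, the count function imposes ordering constraints that a greedy algorithm solves. With three-letter tokens, it can impose any 3-CNF formula. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method can replace the enumeration in TOKENPROBE in general while keeping all its certificates.

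These results concern constructed tokenizers without normalization or pretokenization. They do not show that a deployed tokenizer is hard to recover. The threshold between widths two and three concerns growing alphabets, since a fixed alphabet has only finitely many tokenizers of bounded width. Corollary 8 covers bytes. Alphabets of one or two letters remain open.

## AI USE STATEMENT

An AI system produced this paper, including its proofs. No experiments were run, and the proofs have not been machine-checked.

## A ADDITIONAL PROOFS

### A.1 Proof of Lemma 2

The first step is the locality argument of Berglund & van der Merwe (2023). Jiang & Gong (2026) use a related normalization.

Suppose that an occurrence of $t$ is created while encoding $x$. Until then, no merge has crossed its ends. The steps that changed this interval are therefore the steps of encoding $t$ alone. Hence $t\in V_h$, and $t$ is always created by the same merge. Delete all other merges, which are never applied. The operands of the remaining merges are letters or words of $V_h$.

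Reorder the list by repeatedly taking the highest-priority remaining merge whose operands are letters or products of merges already taken. By induction on product length, every merge is eventually taken.

Suppose that the original encoder has reached the state given by one pass with each of the first $k$ merges taken. None of these is available: its pass exhausted it, and later passes do not create its operands. Every available merge was thus a candidate for position $k+1$. The merge chosen there is either applied next or unavailable, in which case its pass changes nothing. By induction, the encoder agrees with the sequence of passes.

The same argument applies to the reordered list, which the reordering leaves fixed. The two lists therefore have the same segmentation function. □

### A.2 Proof of Lemma 3

Fired sites are nested or disjoint, and each word has only one merge. This proves necessity.

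Conversely, suppose that the operands $U,W$ of a site $I=UW$ are letters or fired sites, but $I$ does not fire. Both operands were created before the turn of $I$, so one was consumed before that turn. Let $J$ be the first fired site that consumes either. By symmetry, suppose that it consumes $U$.

If $J=UW'$, then $W'$ and $W$ start at the same position. If $W'$ is longer, then $W$ was consumed before $J$. If they are equal, then $J=I$. If $W'$ is shorter, then $J$ crosses the fired site $W$. All three cases are impossible. Hence $J$ extends $U$ to the left, and it is an earlier fired site crossing $I$. □

### A.3 Proof of Corollary 8

Let $\Gamma$ be the alphabet of Section 4, and suppose that $\Sigma\supseteq\{\#,0,1\}$. Encode each $\sigma\in\Gamma$ by a codeword $e(\sigma)$ consisting of $\#$ followed by a distinct binary string of length $\ell=\lceil\log_2|\Gamma|\rceil$. Let $P$ contain all codeword prefixes of length at least two, so that $|P|\le4|\Gamma|$. Put $\widehat V=P\cup e(V)$.

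Every word of $\widehat V$ splits in exactly one way into two parts from $\widehat V\cup\Sigma$. For a word of $P$, the right part contains no $\#$ and must be one letter. For a word of $e(V)$, removing one letter leaves a string whose length exceeds $\ell+1$ and is not a multiple of $\ell+1$. That string is not in $\widehat V$. The right part must therefore begin with $\#$, and the split is the image of the unique split in $V$. Take these splits as the merges.

Suppose that two sites cross. The right one begins at a noninitial $\#$ of the left one, so the left one belongs to $e(V)$. The right one extends past a complete codeword, so it also belongs to $e(V)$. Thus sites from $P$ cross nothing, and all of them fire under every normal order. Sites from $e(V)$ lie within maximal runs of consecutive codewords. On a run $e(y)$, Lemma 3 gives the same recursion as on $y$ under the induced order of $V$.

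Write (4) as $F(y)=|y|+\sum_j\varepsilon_jN_{w_j}(y)$ with $\varepsilon_j=\pm1$, and define

$$\widehat F(x)=|x|-\sum_{t\in P}N_t(x)+\sum_j\varepsilon_jN_{e(w_j)}(x).$$

For any $\chi$, this counts the pieces obtained by merging all sites from $P$ and applying $S_\chi$ to each run. Hence $\widehat F(e(y))=F(y)$, and the words of length at least two with $\widehat F=1$ are exactly those of $\widehat V$.

A tokenizer with count function $\widehat F$ therefore has a normal form on $\widehat V$. Its induced order on $V$ has count function $F$, and the two segmentation functions determine each other. Conversely, take a normal order of $M$ with count function $F$. Listing $P$ by increasing length, followed by the encoded order, gives a normal tokenizer with count function $\widehat F$. □

### A.4 Membership in NP and coNP

We use two known facts.

- For a normal list, a sequence $t_1,\dots,t_k$ from $V_h\cup\Sigma$ is the encoding of its concatenation exactly when $S_h(t_it_{i+1})=(t_i,t_{i+1})$ for all $i$ (Berglund & van der Merwe, 2023, Lemma 2 and Corollary 2; Vieira et al., 2025).
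- Equivalence of automata with rational weights is decidable in polynomial time (Schützenberger, 1961; Tzeng, 1992).

Build an automaton that guesses tokens, checks adjacent pairs, and multiplies its weight by two for each token. Its states record a token and a position in it. By the first fact it has exactly one accepting path on each string, so it computes $2^{C_h(x)}$.

For a pattern formula $F$, a deterministic string-matching automaton computes $2^{F(x)}$. It remembers the longest suffix that is a prefix of a pattern, and weights each step by two raised to the change in $F$. Equality of counts between two tokenizers, or between a tokenizer and a pattern formula, is therefore decidable in polynomial time. This places the third problem of Theorem 9 in NP.

Every member $g$ of the count class of $h$ has a normal form on $V_h$, whose size is polynomial in that of $h$. This normal form witnesses a failure of boundary certification. If $S_g\ne S_h$, the first fact shows that they differ on a concatenation of two tokens, so failure of identifiability also has a short witness. For transcript certification, the witness is a pair of consistent orders that disagree. □

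### A.5 Proof of Proposition 12

Use three disjoint types of letters, written $a,b,c$, and two further letters $L,R$. A *switch* is a string $abc$ whose two pairs are merges. Its value is $1$ if $ab\prec bc$ and $0$ otherwise. Add the auxiliary merges $La$, $cR$ and $ca'$ for all letters of the indicated types. We use three kinds of answers.

- $C(Labc)=3$ makes $ab$ a peak and forces value $1$.
- $C(abcR)=3$ makes $bc$ a peak and forces value $0$.
- $C(abca'b'c')=4$ forces the value of $abc$ to be at most that of $a'b'c'$.

For the third kind, the proof of Theorem 11 shows that a path of five sites has only two fired sites exactly when its second or fourth site is a peak. In all three cases, the condition on the values is also sufficient when the auxiliary merges come last. We can therefore fix the value of a switch and equate the values of two switches.

Take fresh letters $a_1,a_2,b,c_1,c_2$, and let $X_{ij}$ be the value of the switch $a_ibc_j$. The four comparisons orient a four-cycle on the merges $a_ib$ and $bc_j$. All values are attainable except the two cyclic patterns

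$$X_{11}=X_{22}\ne X_{12}=X_{21}.$$

Fixing $X_{11}=X_{22}=1$ imposes $X_{12}\vee X_{21}$, and fixing both to $0$ imposes $\neg X_{12}\vee\neg X_{21}$. Two copies of this gadget thus force two switches to be complementary. Fixing only $X_{22}=1$ imposes $\neg X_{11}\vee X_{12}\vee X_{21}$.

Given a 3-CNF formula, create a switch on fresh letters for every literal, and make opposite literals complementary. For each clause $\ell_1\vee\ell_2\vee\ell_3$, take a fresh gadget with $X_{22}=1$, and equate $X_{11},X_{12},X_{21}$ with the switches for $\neg\ell_1,\ell_2,\ell_3$.

Every consistent order gives a satisfying assignment. Conversely, a satisfying assignment gives a consistent order: order each gadget and each literal switch separately, concatenate these lists, and append the auxiliary merges.

Apply this construction to the translation of (7). The transcript is realizable, and the first offset of the switch for $z_0$ is certified exactly when $\psi$ is unsatisfiable. Membership in coNP was shown in Section A.4. □
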